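# Online Machine Minimization with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-preemptive machine minimization, jobs with release times, deadlines and lengths must all be completed on as few machines as possible. The optimal deterministic competitive ratio is $\Theta(\log\Delta)$, where $\Delta$ is the ratio of the longest to the shortest length. We show that an online algorithm can beat this bound on arbitrary instances if it may abort jobs and restart them from scratch, any number of times. The optimal ratio then becomes $\Theta(\log\Delta/\log\log\Delta)$. If the machines also have speed $1+\varepsilon$, for a fixed $\varepsilon\in(0,1]$, the optimal ratio drops to $\sqrt{\log\Delta}$, up to a factor $O(\sqrt{\log\log\Delta})$. For $n$ jobs that fit on $m$ machines, with $n\ge m\ge2$, we show that $\Theta(\sqrt{nm})$ unit-speed machines are sufficient and, in the worst case, necessary. The algorithms are deterministic, and we place no limit on their running time. The lower bounds hold for randomized algorithms.

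## 1 Introduction

The *machine minimization* problem asks how many identical machines are needed to meet a set of deadlines. There are $n$ jobs. Job $j$ has an integer length $p_j$ and a *window* $[r_j,d_j)$ with integer endpoints, and it must run without interruption for time $p_j$ inside its window. We write $m$ for the optimal number of machines and $\Delta$ for $p_{\max}/p_{\min}$. Logarithms are binary, and in asymptotic bounds we take $\Delta\ge16$.

In the online problem, a job and its parameters are revealed at time $r_j$. Saha [13] proved that the best deterministic competitive ratio is $\Theta(\log\Delta)$. Her construction can force $n$ machines when one is enough. Because of this bound, Devanur, Makarychev, Panigrahi and Yaroslavtsev [6] restricted the input. They obtained the optimal ratio $e$ for unit jobs (see also [1]) and a constant ratio for equal deadlines. Chen, Megow and Schewior [2] extended constant competitiveness to agreeable deadlines.

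We keep the input arbitrary and let the algorithm withdraw a decision. In the *restart* model [14], a running job may be aborted, losing all its progress, and started again later. Each job must still have one uninterrupted run that ends by its deadline. The cost is the largest number of jobs running at once, including runs that are later aborted. We compare it with the unit-speed non-preemptive optimum $m$. Randomized algorithms must always meet all deadlines, and they face an oblivious adversary.

Our first result determines the competitive ratio in this model.

**Theorem 1.1.** *There is a deterministic algorithm with restarts whose competitive ratio is $O(\log\Delta/\log\log\Delta)$. Every randomized algorithm with restarts has ratio $\Omega(\log\Delta/\log\log\Delta)$, even on instances with $m=1$.*

This lower bound relies on jobs of nearly equal length, which suggests giving the algorithm slightly faster machines [10, 12]. At speed $s$, job $j$ needs an uninterrupted run of duration $p_j/s$.

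Without restarts, constant speed does not change the $\Theta(\log\Delta)$ bound. As in [13], the adversary releases a job whose window is three times its length, waits for it to start, and recurses inside its run. With restarts, any fixed speedup reduces the ratio to roughly its square root.

**Theorem 1.2.** *Let $0<\varepsilon\le1$. There is a deterministic algorithm with restarts and speed $1+\varepsilon$ whose competitive ratio is*
$$O\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \sqrt{\frac{\log\Delta}{\varepsilon}\cdot\log\bigl(2\min\{m,\log\Delta\}\bigr)}\right\}\right).$$
*Every randomized algorithm with restarts and speed $1+\varepsilon$ has ratio*
$$\Omega\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \sqrt{\frac{\log\Delta}{\varepsilon}}\right\}\right),$$
*even on instances with $m=1$. The hidden constants do not depend on $\varepsilon$.*

For bounded $m$, this gives the whole trade-off between speed and machines. In general the two bounds differ by a factor $O(\sqrt{\log\log\Delta})$.

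Both upper bounds start from the rule of [6], which runs *earliest deadline first* (EDF) on a multiple of the offline optimum for the jobs released so far. Using that rule separately for each scale of lengths costs a factor $\log\Delta$. We instead track a local optimum in every interval of a hierarchy. Long jobs receive only the difference between an estimate of their own local optimum and the congestion that much shorter jobs force. They are aborted as that congestion rises. These differences telescope, so all groups of scales can share one pool of machines.

Restarts also give a square-root improvement in terms of $n$.

**Theorem 1.3.** *There is a deterministic unit-speed algorithm with restarts that uses $O(\sqrt{nm})$ machines. Conversely, let $n\ge m\ge2$ and $\Delta\ge16$. Every randomized algorithm with restarts and speed at most $6/5$ uses $\Omega\bigl(m\sqrt{\min\{n/m,\log\Delta\}}\bigr)$ machines in expectation on some instance that has at most $n$ jobs, has length ratio at most $\Delta$, and fits on $m$ machines.*

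The algorithms of Theorems 1.1 and 1.2 solve NP-hard offline problems, and we do not claim that they run in polynomial time. We also leave open the unit-speed ratio on instances with large $m$, which lies between $\Omega(\sqrt{\log\Delta})$ and $O(\log\Delta/\log\log\Delta)$.

**Related Work.** Chuzhoy, Guha, Khanna and Naor [5] gave an $O(\sqrt{\log n/\log\log n})$-approximation for the offline problem. They use the fact that a congested subinterval limits the jobs that can run across it. Lemma 2.2 is an online form of their idea.

If preempted jobs keep their progress and may migrate, the ratios $O(\log m)$ [3] and $O(\log\log m)$ [9] are achievable against the preemptive optimum. By Theorem 1.1, no bound that depends only on $m$ is possible with restarts.

Restarts were introduced by Shmoys, Wein and Williamson [14]. They have been studied for throughput [4, 8], span [11] and flow time [7]. For flow time, Geng, Sun, Yang and Zhang [7] also obtain a ratio of $\Theta(\sqrt{n/m})$ for $m\ge2$ and known $n$. The algorithm of Theorem 1.3 adapts the earliest-completion rule of Hoogeveen, Potts and Woeginger [8]. We know of no earlier work on machine minimization with restarts.

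## 2 Sharing Machines among Scales

This section develops the mechanism behind the upper bounds in Theorems 1.1 and 1.2. *Step* $t$ is the interval $[t,t+1)$. An *$m$-schedule* is a non-preemptive unit-speed schedule that meets all deadlines and runs at most $m$ jobs in each step.

We assume that the algorithm knows an upper bound $m$ on the optimum, and a range $[2^{-D}P,P)$ that contains all lengths, with $D\ge16$. Put $L=\log(2\min\{m,D\})$.

Doubling removes this assumption, as in [2]. Let $m$ be the least power of two that is at least the optimum for the jobs released so far. Let $D\ge16$ be the least power of two such that all lengths so far lie in $[2^{-D/2}p_1,2^{D/2}p_1)$, where $p_1$ is the first length seen. When either value changes, send the new jobs to a fresh copy of the algorithm. Each of our final bounds grows by a factor of at least $\sqrt2$ when $m$ or $D$ doubles, so the last copy's bound dominates the sum. In that copy, $D=O(\log\Delta)$ and $m$ is less than twice the optimum.

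Jobs with long windows are handled by a standard volume argument.

**Lemma 2.1.** *Suppose a set of jobs has an $m$-schedule, all lengths are at most $p$, and all windows have length at least $4p$. Then non-preemptive EDF on $2m$ machines meets all deadlines.*

*Proof.* Suppose job $j$ misses its deadline $d$. Then it is still waiting at time $d-p$. Let $t_0$ be the earliest time such that, throughout $[t_0,d-p]$, some job with deadline at most $d$ is waiting. We have $t_0\le r_j\le d-4p$.

All machines are busy in this interval. Every job started in it has deadline at most $d$ and, by the choice of $t_0$, release time at least $t_0$. Only such jobs run during $[t_0+p,d-p]$. So the jobs with windows in $[t_0,d)$ have total length at least $p_j+2m(d-t_0-2p)>m(d-t_0)$, a contradiction. ∎

**The hierarchy.** Fix an integer $S\ge3$, and let $G=\lceil D/S\rceil$ and $P_i=2^{-iS}P$. *Band* $i$ consists of the jobs with lengths in $[P_{i+1},P_i)$. Only bands $0,\dots,G-1$ can be nonempty. In band $i$, we schedule the jobs with windows of length at least $4P_i$ by Lemma 2.1. This takes $2mG$ machines in total.

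For the other jobs we use the familiar one-third shift. For $z\in\{0,16P/3\}$, cut the time line at the points $z+16P_i\mathbb Z$ to obtain a grid of *cells* for band $i$. Cut points of the two grids are at least $16P_i/3$ apart. Hence every remaining window of band $i$ lies inside a cell of one of them.

Assign each job to such a cell, and split the jobs according to $z$ and $i\bmod3$. We schedule the six resulting instances separately. From now on, consider one of them.

Its cells form a nested hierarchy. We keep the $G+1$ coarsest levels, numbered from $1$, so level $G+1$ has no jobs. Let $J_v$ be the set of jobs assigned to cell $v$. If $v$ has level at most $G$, these jobs have lengths in a range $[\rho_v,2^S\rho_v)$, and the children of $v$ have length
$$c_v=16\cdot4^{-S}\rho_v\le\rho_v/4.$$
We refine the time unit so that all cell endpoints are integers, and we start the clock at the beginning of a level-1 cell. When $v$ is understood, $\hat t$ denotes the first endpoint of a child of $v$ at or after $t$.

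Let $\mathrm{load}_\sigma(v,\tau)$ be the number of jobs of $v$ and its descendants that a schedule $\sigma$ runs in step $\tau$. For a step $t$ in $v$, define the *forced congestion*
$$R_v(t)=\min_\sigma\ \max_{\tau\le t}\ \mathrm{load}_\sigma(v,\tau),$$
where $\sigma$ ranges over the $m$-schedules of all jobs released by time $t$. We call a minimizing schedule a *witness* for $(v,t)$.

The algorithm can compute $R_v(t)$ at time $t$. This value is an integer between $0$ and $m$, and it is nondecreasing in $t$. Moreover, $R_u(t)\le R_v(t)$ whenever $u$ is a descendant of $v$.

**Algorithm.** Every cell of level at most $G$ is either *inactive*, as it is initially, or *active* with a threshold $\lambda_v$. At time $t$, visit the cells that contain step $t$, from level $1$ to level $G$. For each such cell $v$, apply these two rules in order.

1. If $v$ is active and $R_v(t)>\lambda_v$, deactivate it.
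2. If $v$ is inactive and one of its children begins at $t$, activate it. Let $A$ be the least threshold of an active proper ancestor, or $m$ if there is none. Put $x=A-R_v(t)$ and
$$\lambda_v=\begin{cases}A&\text{if }x\le m/G,\\ R_v(t)+\lfloor x/2\rfloor&\text{otherwise.}\end{cases}$$

Ancestors are updated first, so $x\ge0$. After the updates, every active cell satisfies $R_v(t)\le\lambda_v\le m$.

A *phase* of $v$ consists of the steps from one activation until just before the next deactivation, or until $v$ ends. A job $j\in J_v$ *belongs* to the phase containing step $\hat r_j$. This phase exists because $v$ is active in the first step of each child.

The *allowance* of an active cell is
$$\kappa_v(t)=\lambda_v-R_u(t)\ge0,$$
where $u$ is the child containing step $t$. An inactive cell has allowance $0$.

**Analysis.** If a schedule runs $j\in J_v$ during $[a_j,b_j)$, we call $[\hat a_j,b_j)$ its *trimmed interval*. Its length is more than $p_j-c_v$. We first show that the allowance suffices for the trimmed intervals.

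**Lemma 2.2.** *Let $t\le t'$ be steps of one phase of $v$, and let $\sigma$ be a witness for $(v,t')$. At most $\kappa_v(t)$ jobs of $J_v$ have a trimmed interval in $\sigma$ that contains step $t$.*

*Proof.* Let $u$ be the child containing step $t$. The restriction of $\sigma$ to the jobs released by $t$ is an $m$-schedule. So some step $\tau\le t$ of $u$ has $\mathrm{load}_\sigma(u,\tau)\ge R_u(t)$.

A trimmed interval that contains step $t$ begins no later than $u$, and therefore contains step $\tau$. If there are $k$ such intervals, then
$$k+R_u(t)\le\mathrm{load}_\sigma(v,\tau)\le R_v(t')\le\lambda_v.\qquad∎$$

**Lemma 2.3.** *The allowances of the cells containing step $t$ sum to at most $3m$.*

*Proof.* Let $w_1,\dots,w_k$ be the active cells containing step $t$, from the top down, with thresholds $\lambda_1,\dots,\lambda_k$.

Suppose the current phase of $w_{i+1}$ began at $t_0$, with values $A$ and $x$ in rule 2. The current phase of $w_i$ began no later than its current child, so it was already in force at $t_0$. Hence $A\le\lambda_i$. Both cases of rule 2 give $x\le2(A-\lambda_{i+1})+m/G$. By the monotonicity of $R$,
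$$\kappa_{w_i}(t)\le\lambda_i-R_{w_{i+1}}(t_0)=\lambda_i-A+x\le2(\lambda_i-\lambda_{i+1})+m/G.$$
Also $\kappa_{w_k}(t)\le\lambda_k$. The sum is at most $2\lambda_1+m\le3m$. ∎

**Lemma 2.4.** *By time $t$, the cells containing step $t$ have begun at most $4GL$ phases in total.*

*Proof.* Let these cells be $v_1,\dots,v_{G+1}$, beginning at times $t_1\le\dots\le t_{G+1}\le t$. Cell $v_g$ has been activated only at times in $[t_g,t_{g+1}]$. So it is deactivated at most once in $(t_{g+1},t]$. Call such a deactivation *final*. There are at most $G$ final deactivations.

During $(t_g,t_{g+1}]$, no proper ancestor of $v_g$ is activated, and every deactivation of one is final. Divide the times in $[t_g,t_{g+1}]$ into pieces, starting a new piece at each such deactivation. The ranges $(t_g,t_{g+1}]$ are disjoint, so there are at most $2G$ pieces over all $g$.

Within one piece, the value $A$ for $v_g$ is constant and $R_{v_g}\le A$. An activation with $x\le m/G$ sets the threshold to $A$, so it is the last activation in the piece. After any other activation, $R_{v_g}$ must exceed the new threshold before the next one. The next value of $x$ is therefore at most $\lceil x/2\rceil-1<x/2$.

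We always have $x\le m$, and $x\ge\max\{1,m/G\}$ at every activation in the piece except possibly the last. So the piece contains at most $2+\log\min\{m,G\}\le2L$ activations. ∎

## 3 Nearly Optimal Algorithm with Speed $1+\varepsilon$

We now prove the upper bound of Theorem 1.2. For unit jobs, EDF is optimal even when the number of machines varies over time [6]. We need a counterpart for longer jobs, whose progress is lost when a machine is taken away.

Order the jobs by deadline, breaking ties in a fixed way. Given nonnegative integers $\kappa(t)$, *restarting EDF* runs the first $80\kappa(t)$ released unfinished jobs in step $t$, or all of them if there are fewer. It aborts every other job. It does not need to know $\kappa(t)$ before time $t$.

**Lemma 3.1.** *Suppose all jobs have length $\ell$, and some non-preemptive schedule $\sigma$ meets all deadlines while running at most $\kappa(t)$ jobs in each step $t$. Then restarting EDF meets all deadlines.*

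*Proof.* For the analysis, let the algorithm keep working on overdue jobs. Fix a job and delete all jobs after it in the order. This does not affect the remaining jobs.

Let $X(t)$ and $Y(t)$ count the remaining jobs, released or not, that are unfinished at time $t$ in the algorithm and in $\sigma$, respectively. At the fixed job's deadline, $Y=0$. So it suffices to prove that $X(t)\le2Y(t)$ for all $t$.

Suppose this first fails at time $t$, and put $N=Y(t)+1$. Then $X(t)\ge2N-1$, and $\sigma$ has finished at least $X(t)-Y(t)\ge N$ jobs. Among their runs in $\sigma$, select the $N$ that start latest. Let $a$ be the earliest start of a selected run.

At most $(N-1)+Y(t)=2N-2$ runs of $\sigma$ start after $a$. Hence at most $2N-2$ jobs are released after $a$. It follows that some job $j^*$ is released by time $a$ and is unfinished in the algorithm at time $t$.

Group the selected runs by $\lfloor\text{start}/\ell\rfloor$. Keep the even groups or the odd groups, whichever contain more runs. Let the nonempty kept groups have sizes $N_1,\dots,N_k$ in time order, so that $\sum_iN_i\ge N/2$.

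Let $I_i=[a_i,a_i+\ell)$ be a median run of group $i$ by starting time. The intervals $I_i$ are disjoint. The runs of one group share a step, so each step of $I_i$ lies in all earlier runs of its group or in all later ones. Thus $\kappa\ge N_i/2$ throughout $I_i$, and the algorithm has at least $40N_i$ machines there.

In some step $\tau$ of $I_1$, the algorithm does not run $j^*$. Then
$$X(\tau)\ge80\kappa(\tau)\ge40N_1.$$
Also $Y(\tau)\le\kappa(\tau)+2N$. Since $\tau<t$, we get $X(\tau)\le2Y(\tau)\le X(\tau)/40+4N$, so $X(\tau)\le5N$. In particular, $20N_1\le2.5N$.

For $i>1$, we claim that the releases and the algorithm's completions in $(a_i,a_i+\ell]$ together number at least $20N_i$. Suppose there are fewer than $20N_i$ releases. Then any job among the first $20N_i$ released unfinished jobs at time $a_i$ stays among the first $40N_i$, and so finishes by $a_i+\ell$. Job $j^*$ does not finish, so at least $20N_i$ such jobs precede it. This proves the claim.

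All these events happen after time $\tau$, so $\sum_{i>1}20N_i\le2N+X(\tau)\le7N$. Altogether,
$$10N\le\sum_i20N_i\le9.5N,$$
a contradiction. ∎

If $\varepsilon\le(\log^2D)/D$, then $D/\log D\le\sqrt{D/\varepsilon}$, and the unit-speed algorithm of Section 4 gives the claimed bound. So assume that $\varepsilon>(\log^2D)/D$.

**Algorithm.** Use the hierarchy with $S=\lceil\sqrt{\varepsilon DL}\rceil+3$, and put $\eta=\varepsilon/4$. Since $\sqrt{\varepsilon D}>\log D\ge\log(1/\varepsilon)$, we have $2^S\ge8/\varepsilon$, and so $c_v\le\eta\rho_v$.

Divide $J_v$ into $K=O(S/\varepsilon)$ classes, where class $i$ has lengths in $[\rho_v(1+\eta)^i,\rho_v(1+\eta)^{i+1})$. Put $\ell_i=\lceil\rho_v(1+\eta)^i\rceil-c_v$. Every job $j$ of class $i$ satisfies
$$\frac{p_j}{1+\varepsilon}\le\frac{1-\eta}{1+\eta}\,p_j\le\ell_i\le p_j-c_v.\tag{1}$$
So $\ell_i$ consecutive steps complete $j$ at speed $1+\varepsilon$. We treat $j$ as a job of length $\ell_i$ released at $\hat r_j$.

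For each phase of each cell $v$, and for each class, run a separate copy of restarting EDF on the jobs of that phase and class. During the phase, use $\kappa(t)=\kappa_v(t)$. When the phase ends, take a witness $\sigma$ for its last step, the same one for all classes. From then on, let $\kappa(t)$ be the number of this copy's jobs that $\sigma$ runs in step $t$.

**Analysis.** Every job of a phase is released by its last step, so the witness $\sigma$ schedules it. For a copy of class $i$, place each job in the first $\ell_i$ steps of its trimmed interval. This is possible by (1), and it respects the deadlines and the rounded release times.

The resulting schedule runs at most $\kappa(t)$ jobs in step $t$. During the phase this follows from Lemma 2.2, and afterwards it holds by definition. By Lemma 3.1, all deadlines are met.

In step $t$, only cells containing that step can be running jobs. By Lemma 2.3, their current phases use at most $80K\cdot3m$ machines. Each ended phase uses at most $80m$ machines, and there are at most $4GL$ such phases by Lemma 2.4. Including the six instances and the jobs handled by Lemma 2.1, the total is
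$$O\bigl(m(S/\varepsilon+GL)\bigr)=O\bigl(m\sqrt{DL/\varepsilon}\bigr).$$
Here we used $\varepsilon D\ge1$ and $L\le D$.

For each pair $(m,D)$, we run this algorithm or the one in the next section, whichever has the smaller bound. This proves the upper bound of Theorem 1.2.

## 4 Optimal Algorithm at Unit Speed

At unit speed we cannot round lengths, so a cell must try all of its jobs at once. This is affordable when windows are short relative to lengths.

**Proposition 4.1.** *Suppose $d_j-r_j\le qp_j$ for every job, where $q\ge1$. Then a deterministic unit-speed algorithm with restarts meets all deadlines on $O(qmD^{2/3}L)$ machines.*

**Algorithm.** Use the hierarchy with $S=\lceil D^{1/3}\rceil$. Step $t$ is *open* for cell $v$ if $\kappa_v(t)>m/S$, and *closed* otherwise. In an open step, run all released unfinished jobs of $J_v$. In a closed step, run only the unfinished jobs of the following two kinds.

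- A job is *urgent* in step $t$ if $t\ge d_j-p_j$.
- When a maximal stretch $[y,z)$ of open steps ends, every unfinished job of $J_v$ with $r_j\le y$ and $p_j\le z-y+c_v$ becomes *protected* until it finishes.

Urgent jobs always run, so all deadlines are met.

**Analysis.** Fix a step $t$. For any $p$, at most $4qm$ jobs with lengths in $[p,2p)$ have windows containing step $t$, because those windows lie in $(t-2qp,t+2qp)$.

A cell for which step $t$ is open therefore runs at most $4qSm\le4qS^2\kappa_v(t)$ jobs. By Lemma 2.3, all such cells together use at most $12qS^2m$ machines.

Next, consider a job of $J_v$ that is protected in step $t$ because of a stretch $[y,z)$. It has been running since $y$. So $z\le t<z+c_v$, and its length lies in $(z-y,z-y+c_v]$. Moreover, $z-y\ge\rho_v-c_v\ge3c_v$. Only one stretch of $v$ can satisfy these conditions, and the lengths of its protected jobs are within a factor of two. Hence each cell has at most $4qm$ protected jobs.

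An urgent job with $\hat r_j>t$ satisfies $d_j-p_j\le t<r_j+p_j$. Every $m$-schedule runs it in step $t$, so there are at most $m$ such jobs. Every other urgent job belongs to a phase that has already begun.

**Lemma 4.2.** *Suppose step $t$ is closed for $v$. Each phase of $v$ has at most $21qm$ jobs with $\hat r_j\le t$ that are unfinished, urgent and unprotected in step $t$.*

*Proof.* Let $t'$ be the last step of the phase that is at most $t$, and let $\sigma$ be a witness for $(v,t')$. A job $j$ under consideration is released by $t'$. So $\sigma$ runs it in some interval $[a_j,b_j)$, and $a_j\le d_j-p_j\le t$.

*Case 1: $b_j>t'$.* At most $2m$ of these intervals contain step $t'$ or step $t$. The others lie inside $[t',t)$. Their windows contain both steps, so their lengths are at least $(t-t')/q$. There are at most $qm$ of them. This case contributes at most $3qm$ jobs.

*Case 2: $b_j\le t'$.* The trimmed interval $[\hat a_j,b_j)$ lies within the phase. We claim that it contains a closed step. Otherwise it lies in a maximal open stretch $[y,z)$, and $z\le t$. If $y\le a_j$, the algorithm would have completed $j$ by time $b_j$. If $y>a_j$, then $r_j<y\le\hat a_j<a_j+c_v$, so $p_j<z-y+c_v$. Then at time $z$ the job is either finished or becomes protected. Each outcome contradicts the choice of $j$.

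Now count the Case 2 jobs with lengths in $[p,2p)$, where $p=2^i\rho_v$ and $0\le i<S$. Mark the steps in $(t-2qp,t+2qp)$ that are multiples of the integer $p/2$. There are at most $8q+1\le9q$ marks. Each trimmed interval has length at least $p/2$, so it contains a mark.

An interval containing a given mark and a closed step also contains the nearest closed step on one side of the mark, possibly the mark itself. By Lemma 2.2, a closed step of the phase up to $t'$ lies in at most $m/S$ trimmed intervals. So there are at most $18qm/S$ such jobs for each $i$, and at most $18qm$ in all. ∎

By Lemma 2.4, the number of machines for one hierarchy is at most
$$12qS^2m+4qmG+m+21qm\cdot4GL=O(qmD^{2/3}L).$$
Summing over the six instances and adding the $2mG$ machines from Lemma 2.1 proves Proposition 4.1.

For an arbitrary instance, take $q=4D^{1/4}$. By Proposition 4.1, the jobs with $d_j-r_j\le qp_j$ need $O(mD^{11/12}\log D)$ machines.

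Divide the other jobs into $\lceil4D/\log D\rceil$ groups, each with lengths in a range $[4p/q,p)$. Windows in such a group have length at least $4p$, so Lemma 2.1 schedules the group on $2m$ machines. The total is $O(mD/\log D)$, which proves the upper bound of Theorem 1.1.

## 5 Lower Bound for Randomized Algorithms

One construction gives the lower bounds of Theorems 1.1 and 1.2. Let the algorithm have speed $s=1+\varepsilon$, with $0\le\varepsilon\le1$. By increasing $\varepsilon$ by at most a factor of two, we may assume that it is rational. All times below can then be scaled to integers.

Fix an integer $k\ge2$, and put $w=32k$ and $\beta=\lceil\log(16w^2s^w)\rceil$.

**Adversary:** We define random instances $H_1,\dots,H_k$, where all windows of $H_i$ lie in $[0,T_i)$. The instance $H_1$ is one unit job with window $[0,1)$, and $T_1=1$.

To define $H_{i+1}$, call $\beta$ independent copies of $H_i$, placed one after another, a *barrier*. A barrier has length $B=\beta T_i$. Set
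$$\pi_0=0,\qquad\pi_h=s(\pi_{h-1}+2B)\quad(1\le h\le w),\qquad T=\pi_w\le2Bws^w.$$
At time $0$, release $\lfloor T/\pi_h\rfloor$ jobs of *type* $h$ for each $1\le h\le w$. They have length $\pi_h$ and deadline $(2h+1)T$. The total length of each type is between $T/2$ and $T$.

Choose $h^*$ uniformly from $\{1,\dots,w\}$. We describe the positions of the barriers together with an offline schedule.

- Run the jobs of type $h^*$ in $[0,T)$.
- From time $T$, run types $1,\dots,h^*-1$ in order, placing one barrier before each job. Since $B\le\pi_h$, type $h$ finishes by $(2h+1)T$.
- Then place consecutive barriers for as long as they fit before $(2h^*+1)T$.
- Run each type $h>h^*$ in $[(2h-1)T,(2h+1)T)$.

Put $T_{i+1}=(2w+1)T$. By induction, every outcome fits on one machine.

**Lemma 5.1.** *For $1\le i\le k$, every deterministic algorithm with restarts and speed $s$ runs $i$ jobs of $H_i$ simultaneously with probability at least $1/2$.*

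*Proof.* The case $i=1$ is clear. Assume the claim for some $i<k$, and consider $H_{i+1}$.

The algorithm's behavior before time $T$ does not depend on any random choice. If it runs $k$ jobs at once in that period, we are done, so suppose it does not.

Call a type *covered* if each of its jobs is finished by time $T$ or is running just before $T$. The finished jobs have total length at most $ksT$, and the running jobs have total length at most $kT$. Hence at most $6k\le w/4$ types are covered. With probability at least $3/4$, type $h^*$ is not covered.

In that event, some job of type $h^*$ has its successful run inside $[T,(2h^*+1)T)$. The run lasts $\pi_{h^*}/s=\pi_{h^*-1}+2B$. The first barrier starts at $T$, consecutive barriers start at most $\pi_{h^*-1}+B$ apart, and barriers continue for as long as they fit. So the run contains a whole barrier.

Call a barrier *good* if the algorithm runs $i$ of its jobs at once. Condition on $h^*$ and on all earlier copies of $H_i$. The algorithm then acts as a deterministic online algorithm on the next copy. By the induction hypothesis, a barrier fails to be good with probability at most $2^{-\beta}$.

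There are at most $2wT/B\le4w^2s^w$ barriers, so all of them are good with probability at least $3/4$. Thus, with probability at least $1/2$, a job of type $h^*$ runs throughout a good barrier. Then $i+1$ jobs run at once. ∎

By averaging, every randomized algorithm uses at least $k/2$ machines in expectation on some outcome of $H_k$. All lengths lie in $[1,T_k]$, and $T_{i+1}\le6\beta w^2s^wT_i$. Therefore
$$\log T_k=O(\varepsilon k^2+k\log k).$$
For a given $\Delta$, we can take $k$ to be a small constant multiple of
$$\min\left\{\frac{\log\Delta}{\log\log\Delta},\sqrt{\frac{\log\Delta}{\varepsilon}}\right\},$$
where the second term is infinite if $\varepsilon=0$. If this gives $k<2$, the bound is trivial. This completes the proofs of Theorems 1.1 and 1.2.

## 6 Optimal Bounds in the Number of Jobs

We now prove Theorem 1.3. By doubling, we may assume that $n$ and $m$ are known.

**Algorithm.** The *projected finish* of a released unfinished job is the time at which it would finish if it ran continuously from now on, keeping the progress of its current run. Let $M=\lceil\sqrt{nm}\rceil$. In each step, select the $M$ jobs with the earliest projected finishes, or all jobs if there are fewer. Run them, together with all urgent jobs.

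**Analysis.** Urgent jobs always run, so all deadlines are met. Fix an $m$-schedule $\sigma$, with runs $[a_j,b_j)$. Call $j$ *late* if the algorithm has not finished it by $b_j$. An unfinished urgent job is either late or currently running in $\sigma$.

Let $j$ be late, and let $\tau$ be the first step of $[a_j,b_j)$ in which it does not run. Its projected finish at time $\tau$ is at most $b_j$, so the same holds for $M$ selected jobs.

Consider the number of completions after $\tau$ plus the number of selected jobs with projected finish at most $b_j$. A selected job either finishes or has the same projected finish in the next step, so this sum stays at least $M$. At time $b_j$, its second term is zero. Hence at least $M$ jobs finish in $(a_j,b_j]$.

Each machine of $\sigma$ therefore carries at most $n/M$ late jobs. The algorithm uses at most $M+m+mn/M=O(\sqrt{nm})$ machines.

**Adversary:** Let $h=\lfloor m/2\rfloor$, and fix $k\ge1$. There are $k$ nested rounds. In each round, choose the origin so that the round's interval is $[-x_1,4x_1)$, and put $x_i=10^{1-i}x_1$.

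For $i=1,\dots,k$, release $h$ jobs of type $i$, with length $3x_i$ and window $[-x_i,4x_i)$. Choose $i^*$ uniformly and independently from $\{1,\dots,k\}$. The interval for the next round is $[2x_{i^*},2.5x_{i^*})$.

Offline, run type $i^*$ in $[-x_{i^*},2x_{i^*})$ and every other type $i$ in $[x_i,4x_i)$. The latter intervals are disjoint, and none of these runs meets the next round's interval. So $2h\le m$ machines suffice.

At speed at most $6/5$, a job of type $i$ takes time at least $2.5x_i$, so it cannot finish by the origin. If it is not running at the origin, its successful run starts in $[0,1.5x_i]$ and covers $[2x_i,2.5x_i)$.

Let $Z$ be the number of machines the algorithm uses. Its state at a round's origin is independent of that round's $i^*$. So in expectation, at most $\mathbb E[Z]/k$ jobs of type $i^*$ are running there. All other jobs of the chosen types, from all $k$ rounds, run throughout the interval chosen in the last round. Therefore
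$$\mathbb E[Z]\ge k\bigl(h-\mathbb E[Z]/k\bigr),$$
which gives $\mathbb E[Z]\ge kh/2$.

The instance has $k^2h$ jobs and length ratio at most $10^{k^2}$. Taking $k=\bigl\lfloor\sqrt{\min\{n/m,\log_{10}\Delta\}}\bigr\rfloor$ and scaling all times to integers completes the proof of Theorem 1.3.
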